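\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{booktabs}
\usepackage{geometry}

\newcommand{\x}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\sss}{\mathbf{s}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\F}{\mathcal{F}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf Five Active Eigenvalues Rule Out Superlinear Convergence of Randomly Interpolated Barzilai-Borwein Methods on Quadratics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dai and Fletcher predicted that the superlinear convergence of the Barzilai-Borwein (BB) method is confined to very low dimensions. We locate this transition for the parameterized BB method, which interpolates between the two BB step sizes. The interpolation parameter may be chosen by any rule, and is then perturbed by random noise of any fixed positive amplitude. For a strictly convex quadratic, let $d$ be the number of distinct eigenvalues present in the initial gradient, none of which is removed by the first step. If $d\ge5$, the convergence is almost surely only $R$-linear. If $d=4$, the gradient norm almost surely decays no faster than $e^{-Ck^2}$. Both thresholds are exact for this class: from open sets of initial data, rules that know the Hessian attain $e^{-ck^2}$ on a problem with $d=4$, and an $R$-order above one when $d=3$. As the active eigenvalues fill their interval, our lower bound on the convergence factor tends to the Chebyshev factor. For a fixed noise amplitude and condition number $\kappa$, $O(\log^3\kappa)$ suitably placed eigenvalues already force $\Omega(\sqrt\kappa)$ iterations per digit in the long run. The unperturbed BB method is not covered.
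\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{eq:problem}
\min_{\x\in\mathbb{R}^n} f(\x)=\tfrac12\x^{\T}A\x-\mathbf{b}^{\T}\x,
\end{equation}
with $A$ symmetric positive definite, and the gradient iteration
\begin{equation}\label{eq:gd}
\x_{k+1}=\x_k-\alpha_k^{-1}\g_k,\qquad \g_k=\nabla f(\x_k).
\end{equation}
Write $\sss_{k-1}=\x_k-\x_{k-1}$ and $\yy_{k-1}=\g_k-\g_{k-1}$. Barzilai and Borwein \cite{BB} proposed the two scalars
\begin{equation*}
\alpha_k^{BB1}=\frac{\sss_{k-1}^{\T}\yy_{k-1}}{\sss_{k-1}^{\T}\sss_{k-1}}\ \le\ \alpha_k^{BB2}=\frac{\yy_{k-1}^{\T}\yy_{k-1}}{\sss_{k-1}^{\T}\yy_{k-1}}.
\end{equation*}
Many later methods pick a point of the interval between them. Examples are the adaptive method ABB of Zhou et al.\ \cite{ZGD} and the convex combinations of Dai et al.\ \cite{DHL}. The parameterized BB (PBB) method of Xu \cite{Xu} obtains the whole interval from one least squares model,
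\begin{equation}\label{eq:ILS}
\min_{\alpha>0}\ \|\alpha^{m_k}\sss_{k-1}-\alpha^{m_k-1}\yy_{k-1}\|^2,\qquad m_k\in[0,1].
\end{equation}
Each such method is therefore a rule for the interpolation parameter $m_k$.

On \eqref{eq:problem}, the BB method converges \cite{Raydan} at least $R$-linearly \cite{DL}, and so does every choice from the interval \cite{DHL}. In two variables the convergence is $R$-superlinear under conditions on the initial data \cite{BB,DHL}. The two dimensional picture is often used to design and explain step sizes, as in \cite{Xu}, so it matters how far this speed extends. From experiments and a simplified model, Dai and Fletcher \cite{DF} predicted superlinear convergence for $n\le3$ and linear convergence for $n\ge4$.

There has been recent progress. The three dimensional case is studied in \cite{ThreeD}, and Yang and Yuan \cite{YY} determined the worst-case asymptotic rate. The closest result to ours is due to Li, Jiang and Hong \cite{LJH}. For each $n\ge4$, they construct an open set of quadratics and initial points on which BB1 is not superlinear. These lower bounds concern specially chosen matrices or initial points, and they leave open what happens on a given problem.

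We answer that question when $m_k$ carries a small random perturbation. The perturbed scalar stays in $[\alpha_k^{BB1},\alpha_k^{BB2}]$. This interval shrinks to a point as the gradient approaches an eigenvector, so the perturbation does not by itself prevent superlinear convergence. Call an eigenvalue \emph{active} if it is present in $\g_1$. Let $d$ be the number of distinct active eigenvalues and $\kappa$ the ratio of the largest to the smallest, and suppose that the first step removes none of them. Our contributions are the following.
\begin{itemize}
\item For every matrix, every initial point and every perturbed rule, the convergence is almost surely only $R$-linear if $d\ge5$. If $d=4$, then almost surely $\|\g_k\|\ge e^{-Ck^2}$ for large $k$, so the $R$-order is one. The constants are explicit and do not depend on $n$.
\item Neither statement can be improved within this class of rules. From open sets of initial data, perturbed rules that use knowledge of $A$ attain $e^{-ck^2}$ for $A=\mathrm{diag}(1,2,3,4)$, and an $R$-order above one for every spectrum with $d=3$.
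\item If the active eigenvalues are dense enough on a logarithmic scale, then no perturbed rule beats the Chebyshev factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ by more than a small error. For fixed noise, the order $\sqrt\kappa$ is forced by only $O(\log^3\kappa)$ eigenvalues. The classical lower bound of this order \cite{NY} needs a dimension larger than the number of iterations. Ours holds in a fixed dimension as $k\to\infty$.
\end{itemize}

Section \ref{sec:method} defines the rules and proves two basic estimates. Section \ref{sec:conv} proves the lower bounds for $d\ge4$. Section \ref{sec:low} shows that they are sharp. Section \ref{sec:kappa} treats the dependence on $\kappa$, and the last section lists what remains open. Throughout, $\|\cdot\|$ is the Euclidean norm, $t_+=\max\{t,0\}$ and $\log^+t=(\log t)_+$. A set of reals is \emph{$h$-separated} if its points are at least $h$ apart. The convergence is $R$-superlinear if $\|\g_k\|^{1/k}\to0$. It has $R$-order above one if $\|\g_k\|\le\exp(-c\rho^k)$ for some $c>0$, $\rho>1$ and all large $k$.

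\section{Randomly interpolated PBB method}\label{sec:method}
In this section, we describe the rules and show that one angle controls both the decrease of the gradient and the accuracy of the step size.

\subsection{Diffuse interpolation rules}
Let $\lambda_1<\dots<\lambda_d$, with $d\ge2$, be the active eigenvalues, so that $\kappa=\lambda_d/\lambda_1$. Let $g_k^{(i)}$ be the norm of the projection of $\g_k$ onto the eigenspace of $\lambda_i$. Then
\begin{equation}\label{eq:comp}
g_{k+1}^{(i)}=|1-\lambda_i/\alpha_k|\,g_k^{(i)}.
\end{equation}
We always assume that $\alpha_1>\lambda_1$ and that $\alpha_1$ is not an active eigenvalue. For the exact line search, this holds for almost every $\x_1$. For $k\ge2$, put
\begin{equation*}
a_k=\alpha_k^{BB1}=\frac{\g_{k-1}^{\T}A\g_{k-1}}{\g_{k-1}^{\T}\g_{k-1}},\qquad
b_k=\alpha_k^{BB2}=\frac{\g_{k-1}^{\T}A^2\g_{k-1}}{\g_{k-1}^{\T}A\g_{k-1}}.
\end{equation*}
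Both numbers lie in $[\lambda_1,\lambda_d]$. The angle $\theta_k$ between $\sss_{k-1}$ and $\yy_{k-1}$ satisfies $\cos^2\theta_k=a_k/b_k\ge1/\kappa$. By \cite{Xu}, the solution $\alpha_k$ of \eqref{eq:ILS} is the root in $[a_k,b_k]$ of
\begin{equation}\label{eq:root}
m_k(\alpha^2-2a_k\alpha+a_kb_k)=a_k(b_k-\alpha).
\end{equation}

Let $\F_{k-1}$ be the information available before $m_k$ is drawn. It includes $A$, $\g_1,\dots,\g_k$ and all earlier random choices. We call a rule \emph{$M$-diffuse}, where $M\ge1$, if for each $k\ge2$ the conditional law of $m_k$ given $\F_{k-1}$ has a density on $[0,1]$ bounded by $M$. The main example is
\begin{equation*}
m_k=(1-\sigma)\widehat m_k+\sigma\xi_k,\qquad 0<\sigma\le1,
\end{equation*}
where the $\xi_k$ are independent and uniform on $[0,1]$, and $M=1/\sigma$. The nominal value $\widehat m_k\in[0,1]$ may come from BB1, BB2, ABB, the adaptive scheme of \cite{Xu}, or any other function of $\F_{k-1}$.

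\subsection{Two estimates in terms of $\theta_k$}
Define
\begin{equation*}
\ell_k=\log\frac{\|\g_1\|}{\|\g_k\|},\qquad \ell_N^*=\max_{k\le N+1}\ell_k,\qquad T_k=\log\frac1{\sin^2\theta_k}\ge0 .
\end{equation*}
These numbers are finite as long as no $\alpha_k$ is an active eigenvalue. The first estimate says that a small angle is followed by a large decrease.

\begin{lemma}\label{lem:decrease}
Suppose that $\alpha_k\in[a_k,b_k]$ for all $k\ge2$, and that no $\alpha_k$ is an active eigenvalue. Then
\begin{equation}\label{eq:decrease}
T_k\le2(\ell_{k+1}-\ell_{k-1})+3\log\kappa,\qquad k\ge2 .
\end{equation}
\end{lemma}
\begin{proof}
We have $\g_{k+1}=(I-A/\alpha_{k-1})(I-A/\alpha_k)\g_{k-1}$. Since $\alpha_{k-1}\ge\lambda_1$, the first factor has norm at most $\kappa$ on the active eigenspaces. For the second factor,
\begin{equation*}
\|(I-A/\alpha)\g_{k-1}\|^2=\Big(1-\frac{2a_k}{\alpha}+\frac{a_kb_k}{\alpha^2}\Big)\|\g_{k-1}\|^2 .
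\end{equation*}
The bracket is convex in $1/\alpha$. It equals $\tan^2\theta_k$ at $\alpha=a_k$ and $\sin^2\theta_k$ at $\alpha=b_k$. On $[a_k,b_k]$ it is thus at most $\tan^2\theta_k\le\kappa\sin^2\theta_k$. Hence $\|\g_{k+1}\|^2\le\kappa^3\sin^2\theta_k\,\|\g_{k-1}\|^2$.
\end{proof}

The second estimate says that $\alpha_k$ is rarely much closer to an eigenvalue than $\sin^2\theta_k$. For $0<h\le1$ and a finite $h$-separated set $S\subset\mathbb{R}$, put
\begin{equation*}
\delta_k=\mathrm{dist}(\log\alpha_k,S),\qquad Y_k=\log^+\frac{h\sin^2\theta_k}{\delta_k}.
\end{equation*}
By definition,
\begin{equation}\label{eq:split}
\log^+(h/\delta_k)\le T_k+Y_k .
\end{equation}

\begin{lemma}\label{lem:diffuse}
For an $M$-diffuse rule, almost surely no $\alpha_k$ is an active eigenvalue, and
\begin{equation}\label{eq:tail}
\mathbb{P}(Y_k>y\mid\F_{k-1})\le12Me^{-y},\qquad y\ge0,\ k\ge2 .
\end{equation}
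Consequently $\limsup_{N}N^{-1}\sum_{k=2}^NY_k\le\log(12eM)$ almost surely.
\end{lemma}
\begin{proof}
Suppose that no earlier step was an active eigenvalue. Then $B=b_k/a_k>1$. With $u=\alpha_k/a_k\in[1,B]$, equation \eqref{eq:root} gives
\begin{equation}\label{eq:deriv}
m_k=\frac{B-u}{u^2-2u+B},\qquad -\frac{dm_k}{du}=\frac{(B-1)(2u-1)-(u-1)^2}{(u^2-2u+B)^2}.
\end{equation}
The last numerator lies between $(B-1)u$ and $2(B-1)u=2uB\sin^2\theta_k$. In particular, $u\mapsto m_k$ is a decreasing bijection onto $[0,1]$. Since $2u\le(u^2+B)\cos\theta_k$, we also have
\begin{equation*}
u^2-2u+B\ge(1-\cos\theta_k)(u^2+B)\ge\tfrac12\sin^2\theta_k\,(u^2+B).
\end{equation*}
Therefore $x=\log\alpha_k$ has a conditional density that is at most
\begin{equation*}
M\Big|u\frac{dm_k}{du}\Big|\le\frac{8Mu^2B}{\sin^2\theta_k\,(u^2+B)^2}=\frac{2M}{\sin^2\theta_k}\,\psi(x),\qquad \psi(x)=\frac1{\cosh^2(x-\log\sqrt{a_kb_k})}.
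\end{equation*}
The first assertion follows by induction.

The sum of a nonnegative unimodal function over an $h$-separated set is at most its maximum plus $1/h$ times its integral. Thus $\sum_{s\in S}\psi(s+t)\le1+2/h\le3/h$ for all $t$. Integrating over $|t|<r$ gives
\begin{equation*}
\mathbb{P}(\delta_k<r\mid\F_{k-1})\le\frac{12Mr}{h\sin^2\theta_k},
\end{equation*}
which is \eqref{eq:tail}. It follows that $\mathbb{E}[Y_k\mid\F_{k-1}]\le\log(12M)+1$ and that the second moments of the $Y_k$ are bounded. The last assertion now follows from the strong law for martingales: averages of martingale differences with bounded second moments tend to zero almost surely.
\end{proof}

\begin{remark}
The lower bounds below use only $\alpha_k\in[a_k,b_k]$ and the conclusions of Lemma \ref{lem:diffuse}. They therefore also hold for the family $\alpha_k^{-1}=\tau_k/a_k+(1-\tau_k)/b_k$ of \cite{DHL}, when $\tau_k\in[0,1]$ has a conditional density bounded by $M$. Indeed, $|d\tau_k/dx|=a_ke^{-x}/\sin^2\theta_k$. So the proof applies with $\psi(x)=a_ke^{-x}$ for $x\ge\log a_k$ and $\psi(x)=0$ otherwise.
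\end{remark}

\section{Convergence analysis}\label{sec:conv}
In this section, we follow the product of $p$ gradient components. One step can be close to only one of the $p$ eigenvalues. Up to a constant and the term $Y_k$, it lowers the logarithm of the product by at most $T_k$. By Lemma \ref{lem:decrease}, the $T_k$ add up to about four times the decrease of $\log\|\g_k\|$ at most. But the logarithm of the product has to fall by about $p$ times that decrease. The next proposition makes this precise, and involves no randomness.

\begin{proposition}\label{prop:budget}
Let $S$ consist of the logarithms of $p$ active eigenvalues, and let it be $h$-separated with $0<h\le1$. Under the assumptions of Lemma \ref{lem:decrease}, there is a constant $C_0$, depending on the initial data, such that for all $N\ge2$,
\begin{equation}\label{eq:budget}
(p-2)\,\ell_{N+1}\le2\ell_N+N\log\big(\kappa^3(4/h)^p\big)+\sum_{k=2}^NY_k+C_0 .
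\end{equation}
\end{proposition}
\begin{proof}
Let $J$ be the set of indices of the chosen eigenvalues. For every real $x$,
\begin{equation}\label{eq:elem}
|1-e^x|\ge1-e^{-|x|}\ge\tfrac12\min\{1,|x|\}.
\end{equation}
The point of $S$ nearest to $\log\alpha_k$ is at distance $\delta_k$, and the others are at distance at least $h/2$. Hence
\begin{equation*}
\prod_{i\in J}|1-\lambda_i/\alpha_k|\ge(h/4)^p\min\{1,\delta_k/h\}.
\end{equation*}
Using $g_{N+1}^{(i)}\le\|\g_{N+1}\|$, and then \eqref{eq:comp} and \eqref{eq:split}, we obtain
\begin{equation*}
p\,\ell_{N+1}\le\sum_{i\in J}\log\frac{\|\g_1\|}{g_{N+1}^{(i)}}
\le\sum_{i\in J}\log\frac{\|\g_1\|}{g_2^{(i)}}+\sum_{k=2}^N\Big(p\log\frac4h+T_k+Y_k\Big).
\end{equation*}
The bounds \eqref{eq:decrease} telescope to
\begin{equation}\label{eq:sumT}
\sum_{k=2}^NT_k\le2(\ell_{N+1}+\ell_N-\ell_2)+3N\log\kappa .
\end{equation}
The last two inequalities give \eqref{eq:budget}.
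\end{proof}

\begin{theorem}\label{thm:main}
Apply the PBB method with an $M$-diffuse rule to \eqref{eq:problem}, where $\alpha_1>\lambda_1$ is not an active eigenvalue. Suppose that $p$ of the active eigenvalues have $h$-separated logarithms, where $0<h\le1$. Put $\beta=\log\big(33M\kappa^3(4/h)^p\big)$. Then the following statements hold almost surely.
\begin{enumerate}[(i)]
\item If $p\ge5$, then $\displaystyle\liminf_{k\to\infty}\|\g_k\|^{1/k}\ge e^{-\beta/(p-4)}$.
\item If $p=4$, then $\displaystyle\liminf_{k\to\infty}\|\g_k\|^{1/k^2}\ge e^{-\beta/4}$.
\end{enumerate}
In particular, $R$-superlinear convergence has probability zero when $d\ge5$, and an $R$-order above one has probability zero when $d\ge4$.
\end{theorem}
\begin{proof}
Since $12e<33$, Lemma \ref{lem:diffuse} and Proposition \ref{prop:budget} show that almost surely
\begin{equation*}
(p-2)\,\ell_{N+1}\le2\ell_N+\beta N\qquad\text{for all large }N .
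\end{equation*}
For $p\ge5$, put $u_N=\ell_N-\beta N/(p-4)$. Then $u_{N+1}\le\frac2{p-2}u_N$ for large $N$, so $u_N$ is bounded above. This proves (i). For $p=4$, the inequality reads $\ell_{N+1}\le\ell_N+\beta N/2$, and summation proves (ii).
\end{proof}

Every such method converges at least $R$-linearly \cite{DHL}, so for $d\ge5$ the convergence is exactly linear. The theorem also applies to deterministic methods that are arbitrarily close to BB1.

\begin{corollary}
Fix $0<\sigma\le1$. Almost every sequence $(m_k)$ in $[1-\sigma,1]$, with respect to the uniform product measure, has the following property. For each $n\ge5$ and almost every $(A,\mathbf b,\x_1)$, the PBB method with these parameters and an exact first line search is not $R$-superlinear.
\end{corollary}
\begin{proof}
For almost every $(A,\mathbf b,\x_1)$, we have $d=n$ and $\alpha_1$ is not an eigenvalue. Apply Theorem \ref{thm:main} and Fubini's theorem.
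\end{proof}

\begin{remark}
The number five comes from the delay of one iteration. Suppose that $a_k$ and $b_k$ are computed from $\g_{k-r}$, for a fixed $r\ge0$. Then \eqref{eq:decrease} becomes $T_k\le2(\ell_{k+1}-\ell_{k-r})+(2r+1)\log\kappa$. The same proof gives $p\,\ell_N^*\le2(r+1)\ell_N^*+O(N)$ almost surely. Thus $2r+3$ active eigenvalues that survive the initial steps exclude superlinear convergence.
\end{remark}

\section{An analysis of the cases $d=3$ and $d=4$}\label{sec:low}
In this section, we show that Theorem \ref{thm:main} is sharp. The rules that we construct use the eigenvalues and eigenvectors of $A$, and are not meant for computation. We first find fast orbits of a model that keeps only the leading terms, an idea due to Dai and Fletcher \cite{DF}. We then show that a diffuse rule can follow them.

Let $A=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. A \emph{reference orbit} consists of indices $j_k$, numbers $\varepsilon_k\ne0$ with $\varepsilon_1>0$, and positive vectors $\vv_k$, for $k\ge1$, such that
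\begin{equation}\label{eq:ref}
v_{k+1}^{(j_k)}=|\varepsilon_k|\,v_k^{(j_k)},\qquad v_{k+1}^{(i)}=|\lambda_i-\lambda_{j_k}|\,v_k^{(i)}\quad(i\ne j_k).
\end{equation}
It models the steps $\alpha_k=\lambda_{j_k}+\varepsilon_k$. For $k\ge2$ and $j=j_k$, put
\begin{equation*}
r_{k,i}=\Big(\frac{v_{k-1}^{(i)}}{v_{k-1}^{(j)}}\Big)^2,\qquad
e_k^-=\sum_ir_{k,i}(\lambda_i-\lambda_j),\qquad
e_k^+=\sum_ir_{k,i}(\lambda_i-\lambda_j)\frac{\lambda_i}{\lambda_j}.
\end{equation*}
We call the orbit \emph{$\eta$-admissible} if every index occurs among any ten consecutive $j_k$, and
\begin{equation}\label{eq:adm}
\eta\sum_{i\ne j_k}r_{k,i}\le|\varepsilon_k|,\qquad e_k^-+\eta|\varepsilon_k|\le\varepsilon_k\le e_k^+-\eta|\varepsilon_k|\qquad(k\ge2).
\end{equation}

\begin{lemma}\label{lem:track}
Given $A$ and $\eta>0$, there are positive constants $\varepsilon_*$, $M$ and $C$ with the following property. For each $\eta$-admissible orbit with $\sup_k|\varepsilon_k|\le\varepsilon_*$, there are an $M$-diffuse rule and a nonempty open set of pairs $(\g_1,\alpha_1)$ from which
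\begin{equation}\label{eq:track}
\|\g_{k+10}\|\le C\max_{k\le l\le k+9}|\varepsilon_l|\;\|\g_k\|\qquad\text{for all }k\ge2 .
\end{equation}
\end{lemma}
\begin{proof}
Implied constants depend only on $A$ and $\eta$. We choose $\sigma>0$ small, and then $\varepsilon_*$ much smaller than $\sigma$. Put
\begin{equation*}
w_k^{(i)}=\alpha_1\cdots\alpha_{k-1}\,g_k^{(i)}/v_k^{(i)}.
\end{equation*}
If $(\g_1,\alpha_1)$ is near $(\vv_1,\lambda_{j_1}+\varepsilon_1)$, then all $w_1^{(i)}$ and $w_2^{(i)}$ are within $\sigma$ of $1$. For $k\ge2$ and $j=j_k$, take
\begin{equation*}
\alpha_k=\lambda_j+\varepsilon_k(1+\xi_k)/w_k^{(j)},
\end{equation*}
where the $\xi_k$ are independent and uniform on $[-\sigma,\sigma]$. This step sets $w_{k+1}^{(j)}=1+\xi_k$ and multiplies each other $w^{(i)}$ by $1+O(\varepsilon_*)$. Every index is reset at least once in ten steps. By induction, $|w_k^{(i)}-1|\le2\sigma$ and $|\alpha_k-\lambda_j|\le2|\varepsilon_k|$ for all $k\ge2$ and all $i$.

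We check that this step is allowed. Let $\tilde r_i=(g_{k-1}^{(i)}/g_{k-1}^{(j)})^2=r_{k,i}(1+O(\sigma))$. The first inequality in \eqref{eq:adm} gives
\begin{align*}
a_k-\lambda_j&=\frac{\sum_i\tilde r_i(\lambda_i-\lambda_j)}{\sum_i\tilde r_i}=e_k^-+O(\sigma|\varepsilon_k|),\\
b_k-\lambda_j&=\frac{\sum_i\tilde r_i\lambda_i(\lambda_i-\lambda_j)}{\sum_i\tilde r_i\lambda_i}=e_k^++O(\sigma|\varepsilon_k|).
\end{align*}
Also $\alpha_k-\lambda_j=\varepsilon_k+O(\sigma|\varepsilon_k|)$. For small $\sigma$, \eqref{eq:adm} therefore gives $a_k<\alpha_k<b_k$, so $\alpha_k$ corresponds to some $m_k\in(0,1)$.

The conditional density of $\alpha_k$ is at most $1/(\sigma|\varepsilon_k|)$. In \eqref{eq:deriv} we have $u^2-2u+B\le B(B-1)$, and the numerator of the derivative is at least $B-1$. Hence $|d\alpha_k/dm_k|\le\kappa^2(b_k-a_k)=O(|\varepsilon_k|)$. The conditional density of $m_k$ is thus $O(1/\sigma)$.

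Finally, in any ten consecutive steps each component receives a factor of at most $2|\varepsilon_l|/\lambda_1$. Its other nine factors are at most $\kappa$. This proves \eqref{eq:track}.
\end{proof}

\begin{theorem}\label{thm:sharp}
In each of the following cases, there are $M<\infty$, an $M$-diffuse rule depending on $A$, a constant $c>0$, and a nonempty open set of pairs $(\g_1,\alpha_1)$ with all eigenvalues active, such that the stated bound holds for all large $k$.
\begin{enumerate}[(i)]
\item For $A=\mathrm{diag}(1,2,3,4)$, $\|\g_k\|\le e^{-ck^2}$.
\item For $A=\mathrm{diag}(\lambda_1,\lambda_2,\lambda_3)$ with $0<\lambda_1<\lambda_2<\lambda_3$, $\|\g_k\|\le\exp(-c\rho^{k/5})$, where $\rho=\sqrt{11}-2>1$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $(c_1,\dots,c_8)=(3,\frac43,-2,18,3,12,-1,-4)$. Fix $0<\vartheta\le1$ and $t_0>0$, and put $t_l=\vartheta^lt_0$. For $k=8l+s$ with $l\ge0$ and $1\le s\le8$, define
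\begin{equation*}
j_k=\lceil s/2\rceil,\qquad
\varepsilon_k=\begin{cases}c_st_l^2,&s\text{ odd},\\ \vartheta^{j_k-1}c_st_l^2,&s\text{ even}.\end{cases}
\end{equation*}
Start from $\vv_1=(1,t_0,t_0^2,\frac{10}{27}t_0^3)$. By \eqref{eq:ref}, the eight steps with a given $l$ multiply the $i$th component by $144\,\vartheta^{i-1}t_l^4$. Hence $\vv_{8l+1}$ is proportional to $(1,t_l,t_l^2,\frac{10}{27}t_l^3)$ for every $l$. Table \ref{tab:orbit} lists one period for $\vartheta=1$ and $t_0=t$.

\begin{table}[ht]
\centering
\caption{The reference orbit for $\vartheta=1$. The values of $e_k^\pm/t^2$ are the limits as $t\to0$.}
\label{tab:orbit}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{cccccc}
\toprule
$k$&$j_k$&$\vv_{k-1}$&$e_k^-/t^2$&$\varepsilon_k/t^2$&$e_k^+/t^2$\\
\midrule
2&1&$(1,\ t,\ t^2,\ \frac{10}{27}t^3)$&$1$&$4/3$&$2$\\
3&2&$(3t^2,\ t,\ 2t^2,\ \frac{10}{9}t^3)$&$-5$&$-2$&$3/2$\\
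4&2&$(4t^4,\ t,\ 4t^2,\ \frac{10}{3}t^3)$&$16$&$18$&$24$\\
5&3&$(4t^4,\ 2t^3,\ 4t^2,\ \frac{20}{3}t^3)$&$91/36$&$3$&$191/54$\\
6&3&$(4t^4,\ 36t^5,\ 4t^2,\ \frac{40}{3}t^3)$&$100/9$&$12$&$400/27$\\
7&4&$(8t^4,\ 36t^5,\ 12t^4,\ \frac{40}{3}t^3)$&$-189/100$&$-1$&$-351/400$\\
8&4&$(16t^4,\ 36t^5,\ 144t^6,\ \frac{40}{3}t^3)$&$-108/25$&$-4$&$-27/25$\\
9&1&$(48t^4,\ 72t^5,\ 144t^6,\ \frac{40}{3}t^5)$&$67/27$&$3$&$293/54$\\
\bottomrule
\end{tabular}
\end{table}

In each row, $r_{k,i}=O(t^2)$ for $i\ne j_k$, and the last three entries increase strictly. For $8l+2\le k\le8l+9$, the numbers $r_{k,i}/t_l^2$ with $i\ne j_k$, and $\varepsilon_k/t_l^2$, are fixed functions of $(t_l,\vartheta)$ that are continuous at $(0,1)$. So there are $\eta>0$ and $\vartheta<1$ for which the orbit is $\eta$-admissible for all small $t_0$. Since $|\varepsilon_k|=O(t_0^2\vartheta^{k/4})$, Lemma \ref{lem:track} applies. Iterating \eqref{eq:track} proves (i).

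(ii) We first define a recursion for exponents $D_k\in\mathbb{R}^3$ and $E_k\in\mathbb{R}$. Let $j_{k+1}$ and $i_{k+1}$ be the positions of the smallest and second smallest entries of $D_k$. Put
\begin{equation}\label{eq:trop}
D_{k+1}=D_k+E_k\mathbf{e}_{j_k},\qquad E_{k+1}=2\big(D_k^{(i_{k+1})}-D_k^{(j_{k+1})}\big),
\end{equation}
where $\mathbf e_j$ is a coordinate vector. Starting from the first column below, we obtain the others:
\begin{equation*}
\setlength{\arraycolsep}{3pt}
\begin{array}{c|cccccc}
k&1&2&3&4&5&6\\ \hline
D_k&(0,1,4{+}\rho)&(2,1,4{+}\rho)&(4,1,4{+}\rho)&(4,3,4{+}\rho)&(4,9,4{+}\rho)&(4,11,4{+}\rho)\\
E_k&2&2&2&6&2&2\rho\\
j_k&1&1&2&2&2&1
\end{array}
\end{equation*}
Since $\rho(4+\rho)=7$, we have $D_6=(4,4,4)+\rho\,(0,4+\rho,1)$. Up to a common shift, the sixth state is therefore $\rho$ times the first, with positions $2$ and $3$ exchanged. It follows that $(j_k,i_k)$ has period ten, and that $j_k$ repeats $1,1,2,2,2,1,1,3,3,3$. Moreover, $E_k$ and all gaps between the entries of $D_k$ are at least $\rho^{k/5-1}$.

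With these indices, define a reference orbit by \eqref{eq:ref} and
\begin{equation*}
\varepsilon_k=r_{k,i}\,\frac{\lambda_i^2-\lambda_j^2}{2\lambda_j},\qquad i=i_k,\ j=j_k,\ k\ge2 .
\end{equation*}
Thus $\varepsilon_k$ is the midpoint of the $i$th terms of $e_k^-$ and $e_k^+$, which differ by $r_{k,i}(\lambda_i-\lambda_j)^2/\lambda_j>0$.

The vector $X_k=(-\log\vv_k,-\log|\varepsilon_k|)\in\mathbb{R}^4$ obeys an affine recursion with period ten, whose linear part is \eqref{eq:trop}. Such a recursion has a solution $X_k^0$ of at most polynomial growth. To see this, split off the generalized eigenspace of the period map for the eigenvalue $1$, and take the fixed point on the invariant complement.

Now take $X_k=X_k^0+R\,(D_k,E_k)$ with $R$ large. Then $|\varepsilon_k|\le\exp(-\frac12R\rho^{k/5-1})$ for all $k$. If $i'$ is the third index, then $r_{k,i'}/r_{k,i_k}\to0$ as $R\to\infty$, uniformly in $k$. So the orbit is $\eta$-admissible for large $R$, with $\eta$ depending only on $A$. Lemma \ref{lem:track} proves (ii).
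\end{proof}

\section{Dependence on the condition number}\label{sec:kappa}
In this section, we replace the product of a few components by a weighted product of many. Logarithmic potentials have been used to design step sizes in \cite{PZ,AP}. On a finite spectrum, the potential of an interval gives no lower bound by itself, because steps can concentrate at the eigenvalues. Lemmas \ref{lem:decrease} and \ref{lem:diffuse} limit this concentration.

Let $[\mu,L]\subset[\lambda_1,\lambda_d]$. We say that the active spectrum is \emph{$h$-dense} in $[\mu,L]$ if each $\lambda\in[\mu,L]$ satisfies $|\log(\lambda/\lambda_i)|\le h$ for some $i$. In that case we define $\delta_k$ and $Y_k$ from a maximal $h$-separated subset $S$ of $\{\log\lambda_1,\dots,\log\lambda_d\}$. Every point of $[\log\mu,\log L]$ is then within $2h$ of $S$. The next two lemmas hold under the assumptions of Lemma \ref{lem:decrease}. The letter $C_0$ denotes nonnegative constants that may depend on the problem and the initial data, but not on $N$.

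\begin{lemma}\label{lem:weighted}
Let the active spectrum be $h$-dense in $[\mu,L]$, with $h\le1/6$. Let $\omega$ be a probability measure on $[\mu,L]$ with finite potential $U(\alpha)=\int\log|1-\lambda/\alpha|\,d\omega(\lambda)$. Then
\begin{equation*}
\ell_{N+1}\le C_0+\sum_{k=2}^N\big(\mathcal{E}_k-U(\alpha_k)\big),
\end{equation*}
where, with $x=\log(\lambda/\alpha_k)$,
\begin{equation*}
\mathcal{E}_k=(3+T_k+Y_k)\,\omega\{|x|<4h\}+6h\int_{|x|\ge4h}\Big(1+\frac1{|x|}\Big)\min\{1,e^x\}\,d\omega(\lambda).
\end{equation*}
\end{lemma}
\begin{proof}
Put $\varphi(x)=\log|1-e^x|$. For $\lambda\in[\mu,L]$, let $\log\lambda_i$ be a point of $S$ nearest to $\log\lambda$. By \eqref{eq:comp},
\begin{equation}\label{eq:one}
\ell_{N+1}\le\log\frac{\|\g_1\|}{g_{N+1}^{(i)}}\le C_0-\sum_{k=2}^N\varphi\big(\log(\lambda_i/\alpha_k)\big).
\end{equation}
Fix $k$ and put $x'=\log(\lambda_i/\alpha_k)$, so that $|x'-x|\le2h$. We have $|\varphi'(x)|\le(1+1/|x|)\min\{1,e^x\}$. For $|x|\ge4h$, the mean value theorem therefore gives
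\begin{equation*}
\varphi(x)-\varphi(x')\le6h(1+1/|x|)\min\{1,e^x\}.
\end{equation*}
For $|x|<4h$, we have $|1-e^x|\le8h$ and $\delta_k\le|x'|\le1$. By \eqref{eq:elem} and \eqref{eq:split},
\begin{equation*}
\varphi(x)-\varphi(x')\le\log(16h/\delta_k)\le3+T_k+Y_k .
\end{equation*}
Insert these bounds into \eqref{eq:one} and integrate with respect to $\omega$.
\end{proof}

We also need a version of \eqref{eq:sumT} that counts only the long steps.

\begin{lemma}\label{lem:local}
Let $\kappa\ge2$, $s>0$ and $\mathcal{K}=\{k:2\le k\le N,\ \alpha_k<s\}$. Then
\begin{equation*}
\sum_{k\in\mathcal{K}}T_k\le4\ell_N^*+8(|\mathcal{K}|+1)\log\kappa .
\end{equation*}
\end{lemma}
\begin{proof}
We may assume that $\mathcal K$ is nonempty, so that $\lambda_1<s$. Let $\Pi$ be the spectral projection onto the eigenvalues that are at most $2s$. For $k\le N+1$, put
\begin{equation*}
u_k=\min\big\{\log(\|\g_1\|/\|\Pi\g_k\|),\ \ell_N^*\big\}.
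\end{equation*}
Then $\ell_k\le u_k\le\ell_N^*$. We have $u_{k+1}\ge u_k$ if $\alpha_k\ge s$, and $u_{k+1}\ge u_k-\log\kappa$ in every case. Since $u_1\ge0$, it follows that
\begin{equation*}
\sum_{k=1}^N(u_{k+1}-u_k)_+\le\ell_N^*+(|\mathcal{K}|+1)\log\kappa .
\end{equation*}
If $k\in\mathcal{K}$, then $a_k<s$, and Markov's inequality gives $\|\Pi\g_{k-1}\|^2\ge\frac12\|\g_{k-1}\|^2$. Thus $u_{k-1}\le\ell_{k-1}+\frac12\log2$. By \eqref{eq:decrease},
\begin{equation*}
T_k\le2(u_{k+1}-u_{k-1})+4\log\kappa .
\end{equation*}
Now sum over $k\in\mathcal{K}$. Each increment of $u$ is used at most twice.
\end{proof}

\begin{theorem}\label{thm:kappa}
Apply the PBB method with an $M$-diffuse rule to \eqref{eq:problem}, where $\alpha_1>\lambda_1$ is not an active eigenvalue.
\begin{enumerate}[(i)]
\item If the active spectrum is $h$-dense in $[\lambda_1,\lambda_d]$, then almost surely
\begin{equation*}
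\liminf_{k\to\infty}\|\g_k\|^{1/k}\ge\frac{\sqrt\kappa-1}{\sqrt\kappa+1}-C\sqrt h,
\end{equation*}
where $C$ depends only on $\kappa$ and $M$.
\item There is an absolute constant $c>0$ with the following property. If $L/\mu\ge e^4$ and the active spectrum is $h$-dense in $[\mu,L]\subset[\lambda_1,\lambda_d]$ with $h=c/\log^2(M\kappa)$, then almost surely
\begin{equation*}
\liminf_{k\to\infty}\|\g_k\|^{1/k}\ge\exp\big(-44\sqrt{\mu/L}\big).
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By enlarging $C$, we may assume that $h$ is small. The arcsine law on an interval $[p_1,p_2]\subset(0,\infty)$ satisfies the classical identities
\begin{equation*}
\mathbb{E}\log|t-z|=\log\frac{p_2-p_1}4\quad(z\in[p_1,p_2]),\qquad \mathbb{E}\log t=2\log\frac{\sqrt{p_1}+\sqrt{p_2}}2 .
\end{equation*}
Let $\omega$ be the law of $\lambda=1/t$, where $t$ has the arcsine law on $[1/\lambda_d,1/\lambda_1]$. Then $U(\alpha)=\log q$ on $[\lambda_1,\lambda_d]$, where $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

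We have $\omega\{|x|<r\}\le C_\kappa\sqrt r$ for all $r>0$, where $C_\kappa$ denotes constants depending only on $\kappa$. A dyadic decomposition in $|x|$ then gives $\mathcal{E}_k\le C_\kappa\sqrt h\,(1+T_k+Y_k)$. By Lemma \ref{lem:weighted} and \eqref{eq:sumT},
\begin{equation*}
\ell_{N+1}\le C_0+N\log\frac1q+C_\kappa\sqrt h\Big(N+\ell_N^*+\sum_{k=2}^NY_k\Big).
\end{equation*}
The right side is nondecreasing in $N$, so the left side may be replaced by $\ell_N^*$. Lemma \ref{lem:diffuse} now gives $\limsup_N\ell_N^*/N\le\log(1/q)+C\sqrt h$, which proves (i).

(ii) Scale the problem so that $\mu=1$, and put
\begin{equation*}
\Lambda=\log(M\kappa),\qquad \gamma=\frac12-\frac1{\log L},\qquad W(\alpha)=\min\{1,\alpha^{-\gamma}\}.
\end{equation*}
Then $\Lambda\ge\log L\ge4$, $\frac14\le\gamma<\frac12$ and $L^{-\gamma}=e/\sqrt L$. Let $\omega$ have the density $\gamma\lambda^{-1-\gamma}$ on $[1,L]$, with the remaining mass $L^{-\gamma}$ added uniformly on $[L/2,L]$. Below, $C_1$ and $C_2$ are absolute constants.

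\emph{The potential.} We claim that
\begin{equation}\label{eq:potential}
U(\alpha)\ge W(\alpha)/\Lambda-8L^{-\gamma}\qquad\text{for all }\alpha>0 .
\end{equation}
For $\alpha<\frac12$ we have $U(\alpha)\ge U(\frac12)$, so assume that $\alpha\ge\frac12$. We use the classical integral
\begin{equation*}
\gamma\int_0^\infty\log|1-\lambda/\alpha|\,\lambda^{-1-\gamma}\,d\lambda=\pi\cot(\pi\gamma)\,\alpha^{-\gamma}.
\end{equation*}
Its value is at least $W(\alpha)/\Lambda$, because $\cot(\pi\gamma)=\tan(\pi/\log L)$. The part of this integral over $(0,1)$ is nonpositive. For $\lambda>L$ we have $\log|1-\lambda/\alpha|\le\log^+(L/\alpha)+\log(\lambda/L)$. So the part over $(L,\infty)$ is at most $L^{-\gamma}(\log^+(L/\alpha)+4)$.

The mean of $\log|1-\lambda/\alpha|$ over $[L/2,L]$ is at least $\log(L/(4e\alpha))$. If $\alpha>2L$, it is also at least $-\log2$. In every case it is therefore at least $\log^+(L/\alpha)-4$. These bounds add up to \eqref{eq:potential}.

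\emph{The error terms.} The density of $\omega$ with respect to $\log\lambda$ is at most $3\lambda^{-\gamma}$. Also $\lambda^{-\gamma}\min\{1,\lambda/\alpha\}\le W(\alpha)$ for $\lambda\ge1$. The variable $x$ ranges over an interval of length $\log L\le\Lambda$. With $W_k=W(\alpha_k)$, we obtain
\begin{equation*}
\mathcal{E}_k\le C_1hW_k\big(\Lambda+\log(1/h)+T_k+Y_k\big).
\end{equation*}
The number $W_k$ is the measure of $\{t\in(0,1):\alpha_k<t^{-1/\gamma}\}$. Applying Lemma \ref{lem:local} with $s=t^{-1/\gamma}$ and integrating over $t$ gives
\begin{equation*}
\sum_{k=2}^NW_kT_k\le4\ell_N^*+8\Lambda\Big(1+\sum_{k=2}^NW_k\Big).
\end{equation*}
Next, $W_kY_k\le2\Lambda W_k+Z_k$, where $Z_k=(Y_k-\log(12ML))_+$. By \eqref{eq:tail}, $\mathbb{E}[Z_k\mid\F_{k-1}]\le1/L$. The strong law for martingales gives $\limsup_NN^{-1}\sum_{k=2}^NZ_k\le1/L$ almost surely.

\emph{Conclusion.} Inserting these bounds into Lemma \ref{lem:weighted} yields
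\begin{equation*}
\ell_{N+1}\le C_0+8NL^{-\gamma}+C_2h\Big(\ell_N^*+\sum_{k=2}^NZ_k\Big)+\Big[C_2h\Big(\Lambda+\log\frac1h\Big)-\frac1\Lambda\Big]\sum_{k=2}^NW_k .
\end{equation*}
Here $h\Lambda=c/\Lambda$ and $h\log(1/h)\le\sqrt h=\sqrt c/\Lambda$. Choose $c$ so small that the square bracket is negative, $C_2h\le\frac12$ and $h\le\frac16$. Drop the last term, and replace $\ell_{N+1}$ by $\ell_N^*$ as in (i). Then almost surely
\begin{equation*}
\limsup_{N\to\infty}\frac{\ell_N^*}N\le\frac{16e}{\sqrt L}+\frac1L\le\frac{44}{\sqrt L}.\qedhere
\end{equation*}
\end{proof}

For $\kappa\ge e^4$, a geometric progression with $O(\log\kappa\,\log^2(M\kappa))$ terms satisfies the hypothesis of (ii) with $L/\mu=\kappa$. In exact arithmetic, the conjugate gradient method terminates on such a spectrum after that many steps. An $M$-diffuse PBB method needs, in the long run, at least $\sqrt\kappa/44$ steps for each factor $e$. The theorem also applies to the two-point boundary value problem tested in \cite{Xu}.

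\begin{corollary}
Let $A$ be a positive multiple of the $n\times n$ matrix $\mathrm{tridiag}(-1,2,-1)$. Suppose that all its eigenvalues are active, and that $\alpha_1>\lambda_1$ is not one of them. If $n$ is large enough in terms of $M$, then every $M$-diffuse rule almost surely satisfies
\begin{equation*}
\liminf_{k\to\infty}\|\g_k\|^{1/k}\ge1-\frac{C\log^2(Mn)}n,
\end{equation*}
where $C$ is an absolute constant.
\end{corollary}
\begin{proof}
The eigenvalue $\lambda_j$ is proportional to $\sin^2\frac{j\pi}{2n+2}$. Hence $\kappa\le n^2$, $\log(\lambda_{j+1}/\lambda_j)\le2/j$ and $\sqrt{\lambda_j/\lambda_n}\le\pi j/(2n)$. The spectrum is thus $(1/j)$-dense in $[\lambda_j,\lambda_n]$. Apply Theorem \ref{thm:kappa}(ii) to this interval with $j=\lceil\log^2(M\kappa)/c\rceil$.
\end{proof}

\section{Concluding remarks}
For PBB methods with a diffuse interpolation parameter, the best possible speed on quadratics is determined by the number of active eigenvalues. With three, an $R$-order above one is possible. With four, the limit is $e^{-ck^2}$, and one example attains it. With five or more, the convergence is almost surely linear. Within this class, the transition predicted in \cite{DF} occurs between three and four for the $R$-order, and between four and five for superlinear convergence.

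We have not proved the corresponding statement for the unperturbed BB1, BB2 or PBB methods and almost every initial point. Proposition \ref{prop:budget} does apply to their orbits that avoid the eigenvalues. It reduces the case $d\ge5$ to showing that the averages of $Y_k$ stay bounded. We also do not know whether independent uniform parameters can be superlinear when $d=4$, or whether Theorem \ref{thm:main} extends to nonquadratic objectives.

\begin{thebibliography}{99}
\bibitem{AP} J.~M. Altschuler and P.~A. Parrilo. Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790, 2024.
\bibitem{BB} J.~Barzilai and J.~M. Borwein. Two-point step size gradient methods. \emph{IMA J. Numer. Anal.}, 8:141--148, 1988.
\bibitem{DF} Y.-H. Dai and R.~Fletcher. On the asymptotic behaviour of some new g
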